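\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sign}
\allowdisplaybreaks

\begin{document}
\title{Practical Consensus of Uncertain Strict-Feedback Multiagent Systems Under Discontinuous, Sign-Switching Deception Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns output consensus of uncertain strict-feedback agents whose sensor and actuator signals are multiplied by unknown attack weights. Yu, Wang and Yan obtained bounded signals and a tunable residual error for second-order agents, provided that the sensor weights have bounded derivatives and the control directions are fixed. We remove both requirements. The sensor weights may jump and change sign at any rate: they need only be right-continuous, with magnitudes between unknown positive constants. The control directions may reverse at an unknown bounded rate. As in that work, the output weight is common to all agents, and a growth envelope of the drift is known up to a constant factor. For agents of any order on a graph with a designated directed spanning tree, a distributed switching controller keeps all signals bounded. It confines the consensus errors to the same residual set, except on finitely many intervals whose total length is below a prescribed number. For deterministic control of a class of second-order agents, we also prove that the least worst-case peak of the state and input is exponential in the reversal rate, that no unbounded rate profile can be tolerated, and that knowledge of an envelope is necessary.
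\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsensus} protocols let the members of a multiagent system (MAS) agree on their outputs while each of them talks only to its neighbors. When measurements and commands travel over a network, an attacker can alter them. A protocol is called resilient if it still keeps the agents bounded and close to each other.

A denial-of-service attack withholds data, whereas a deception attack replaces them. A common model of deception multiplies each measured state and each input by an unknown time-varying weight \cite{YWY,Gao}. A weight on a sensor distorts what the controller sees, and a weight on an actuator can turn the control direction around.

Gao, Huang and Wang \cite{Gao} studied leaderless consensus in this model. Yu, Wang and Yan \cite[Theorem~2]{YWY} combined backstepping, Nussbaum functions and dynamic gains for second-order agents on a strongly connected graph. They proved that all signals are bounded and that $|y_i-y_j|\le2\bar\epsilon/\underline\varrho_o$ after an unspecified finite time. Here $\bar\epsilon$ is a design parameter and $\underline\varrho_o$ is a lower bound on the magnitude of the output weight. Prescribed performance under deception attacks has since been treated in \cite{Shao}. The fixed-time design \cite{Switch} covers high-order agents and infinitely many reversals caused by actuator attacks, and it counters the sensor attacks by nonlinear damping.

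The treatment of the sensors remains restrictive. The method of \cite{YWY} differentiates the corrupted states and damps the resulting terms $\dot\varrho/\varrho$. Each sensor weight $\varrho$ must therefore have a bounded derivative. Being bounded away from zero, it can never change sign. This excludes an attacker who merely flips the sign bit of some packets. Nondifferentiable sensor gains are allowed in \cite{Chen}, but they are positive and lie in a known range. Unsigned measurements are considered in \cite{Kj} for a discrete-time integrator, but the magnitude is exact. We know of no published consensus result in which the attacker may change both the sign and the scale of every measurement at an unrestricted rate.

We solve this problem under Assumptions~\ref{as1}--\ref{as3} below. They ask for a known drift envelope, bounded and nonvanishing weights and coefficients, and a bounded rate of control direction reversals. As in \cite{YWY}, the output weight is common to all agents. The contributions are as follows.
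(1) We obtain the boundedness and the residual set of \cite[Theorem~2]{YWY} for right-continuous sensor weights with no restriction on their jumps or sign changes. The agents have any order, the graph needs only a designated spanning tree, and the inner sensors may also carry bounded additive injections (Theorem~\ref{th2}). If the output weight is Lipschitz and the graph is strongly connected, the leaderless communication scheme and the consensus value of \cite{YWY} are retained (Corollary~\ref{cor}).
(2) The total time spent outside the residual set in Theorem~\ref{th2} is at most a number chosen by the designer, whatever the initial state and the unknown bounds.
(3) On a second-order test class with at most $M$ reversals per unit time, the best worst-case peak achievable by a deterministic controller is bounded above and below by exponentials in $M$. Neither the bounded reversal rate nor the known envelope can be dropped (Theorem~\ref{th3}).

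Several ingredients are classical. Logarithmic quantizers with hysteresis appear in \cite{Hay}. Reversing an input when a measured quantity gets worse is the principle of peak-holding control \cite{Draper} and of monitoring functions \cite{Oli}. Trying stronger controllers until a test is no longer violated is the switching method of \cite{Fu}. What we add is a cascade of signed counters that recovers a usable orientation of each state, together with its analysis and the lower bounds. High order and repeated reversals are not new by themselves, in view of \cite{Switch}. Only part of the abstract of that article was available to us, so we do not claim to contain its results.

Section~\ref{sec2} states the problem. Section~\ref{sec3} gives the controller, its analysis and the limits of what is possible. Section~\ref{sec4} contains an example, and Section~\ref{sec5} concludes.

\emph{Notations}: $\mathbb N=\{0,1,\ldots\}$, $\mathbb N^+=\mathbb N\setminus\{0\}$, and $t\in[0,\infty)$. Solutions are meant in the sense of Carath\'eodory and need not be unique. Relations involving derivatives hold almost everywhere.

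\section{Problem Formulation}\label{sec2}
\subsection{System Model}
Agent $i\in\{1,\ldots,N\}$ has order $n_i\ge1$ and dynamics
\begin{equation}\label{plant}
\begin{aligned}
\dot x_{i,k}&=f_{i,k}(t,x_{i,1},\ldots,x_{i,k})+g_{i,k}(t)x_{i,k+1},\\
y_i&=x_{i,1},\qquad k=1,\ldots,n_i,
\end{aligned}
\end{equation}
where $x_{i,n_i+1}=\check u_i$ is the input that reaches the actuator. The drifts $f_{i,k}$ include the disturbances. They are measurable in $t$ and continuous in the states. The coefficients $g_{i,k}$ are measurable. All these functions are unknown.

\subsection{Network Topology}
The agents communicate over a directed graph $\mathcal G$, and $\mathbf N_i$ is the set of agents from which agent $i$ receives data. We assume that $\mathcal G$ contains a spanning tree rooted at agent~1. Each other agent, called a \emph{follower}, knows its parent $\pi(i)\in\mathbf N_i$ in this tree. The parents can be assigned offline or by flooding one message from the root. The agents know $N$; an upper bound serves equally well.

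The next lemma is used only for the leaderless variant and the example.

\begin{lemma}[{\cite[Theorem~1]{YWY}}]\label{lemref}
Let $\mathcal G$ be strongly connected, $k_0>0$, $0<\alpha<1$, and
\begin{equation}\label{ref}
\dot s_i=-k_0|\varpi_i|^\alpha\sgn\varpi_i,\qquad
\varpi_i=\sum\nolimits_{j\in\mathbf N_i}(s_i-s_j).
\end{equation}
Then there are $T_0<\infty$ and $s_*\in\mathbb R$ such that $s_i(t)=s_*$ for all $i$ and all $t\ge T_0$.
\end{lemma}

\subsection{Attack Behavior}
The controller of agent $i$ computes $u_i$. The signals it receives, and the input actually applied, are
\begin{align}
\check y_i&=\varrho_o(t)y_i,\label{att1}\\
\check x_{i,k}&=\varrho_{i,k}(t)x_{i,k}+\zeta_{i,k}(t),\quad 2\le k\le n_i,\label{att2}\\
\check u_i&=\varrho_{ai}(t)u_i.\label{att3}
\end{align}
The weights and the injections $\zeta_{i,k}$ are unknown. As in \cite{YWY}, the links between controllers are not attacked. The \emph{control coefficients} are
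\[
b_{i,k}=g_{i,k}\quad(k<n_i),\qquad b_{i,n_i}=g_{i,n_i}\varrho_{ai}.
\]
We write $\underline\varrho_o=\inf_t|\varrho_o(t)|$ and $\bar\varrho_o=\sup_t|\varrho_o(t)|$.

\subsection{Control Objective}
Given $\bar\epsilon>0$, $\delta>0$ and $T\in(0,1]$, we seek distributed controllers such that:
\begin{itemize}
\item all closed-loop signals are bounded;
\item outside a bounded set of times of measure at most $T$, one has $|y_i-y_j|\le2\bar\epsilon/\underline\varrho_o$ for all $i,j$, and $|y_1|\ge\delta/\bar\varrho_o$.
\end{itemize}
The last inequality rules out the trivial solution in which every agent regulates its own output to zero.

\begin{assumption}\label{as1}
There are known nondecreasing functions $\varphi_i:[0,\infty)\to[1,\infty)$ and an unknown constant $\Theta$ such that $|f_{i,k}|\le\Theta\,\varphi_i(\max_{l\le k}|x_{i,l}|)$.
\end{assumption}

\begin{assumption}\label{as2}
The functions $\varrho_o,\varrho_{i,k},\zeta_{i,k}$ are right-continuous, and $\varrho_{ai}$ is measurable. For an unknown $P\ge1$, the magnitudes of $g_{i,k},\varrho_o,\varrho_{i,k},\varrho_{ai}$ lie in $[1/P,P]$, and $|\zeta_{i,k}|\le P$.
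\end{assumption}

\begin{assumption}\label{as3}
There are an unknown $M\in\mathbb N$ and unknown sets $\mathcal R_i\subset[0,\infty)$, each with at most $M$ points in any closed interval of length one, such that every $b_{i,k}$ has constant sign on each interval disjoint from $\mathcal R_i$.
\end{assumption}

The points of $\mathcal R_i$ are called \emph{reversals}.

\begin{remark}\label{remcomp}
Assumption~\ref{as3} is an average dwell-time condition \cite{HM} with unknown parameters. It does not involve the sensor weights. The setting of \cite{YWY} is a special case. There $n_i=2$, $\zeta_{i,2}=0$, and $f_{i,k}=\psi_{i,k}^T\vartheta_{i,k}+o_{i,k}(t)$ with known smooth $\psi_{i,k}$, constant $\vartheta_{i,k}$ and bounded $o_{i,k}$. One may take $\varphi_i(R)=1+\max_k\max_{\|x\|_\infty\le R}\|\psi_{i,k}(x)\|$. The stability criterion used there \cite[Lemma~3]{YWY} requires each control coefficient to keep its sign, which is the case $M=0$.
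\end{remark}

\section{Design of Distributed Adaptive Resilient Controllers}\label{sec3}
\subsection{Local Error Systems}
Each agent forms a measured error $\check e_i=\varrho_o(y_i-r_i)$. The root uses $\check e_1=\check y_1$, so $r_1=0$. A follower uses $\check e_i=\check y_i-\check y_{\pi(i)}$, so $r_i=y_{\pi(i)}$.

Fix one agent and drop the index $i$. For now suppose that $r$ is bounded and Lipschitz on $[0,\infty)$; this is verified in the proof of Theorem~\ref{th2}. Put
\[
\begin{gathered}
z_1=y-r,\quad m_1=|\check e|,\quad z_{n+1}=u,\\
z_k=x_k,\quad m_k=|\check x_k|\quad(2\le k\le n).
\end{gathered}
\]
Then
\begin{equation}\label{err}
\dot z_k=F_k+b_kz_{k+1},\qquad k=1,\ldots,n,
\end{equation}
where $F_1=f_1-\dot r$ and $F_k=f_k$ for $k\ge2$. The controller uses only $m_1,\ldots,m_n$, and no corrupted signal is ever differentiated. With a tolerance $\epsilon>0$, the \emph{local goal} is
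\begin{equation}\label{goal}
m_1<\epsilon\ \text{ for a follower},\qquad m_1>\delta\ \text{ for the root}.
\end{equation}

\begin{definition}
A pair $(p,\mu)$ with $p\ge2$ and $\mu\in\mathbb N^+$ is \emph{valid} if $\Theta\le p$, $P^2\le p$, $|r|\le p$, $|\dot r|\le p$ and $M\le\mu$.
\end{definition}

\subsection{Distributed Resilient Controllers}
The controller works in stages. A stage begins at a time $t_0$ with a guess $(p,\mu)$ and a deadline $\tau_1\in(0,1]$. It has one \emph{level} for each state. Level $k$ issues a command $c_k\in\{\pm1\}$. Level $k+1$ then quickly makes $z_{k+1}$ large, with opposite signs for the two commands. It is never determined which command gives which sign.

\emph{Step 1 (parameters):} Let
\[
\kappa=4p,\qquad K=2\kappa^2,\qquad E=3\mu+2.
\]
Put $\lambda_1=\epsilon K^{-2E-4}$ for a follower and $\lambda_1=K\delta$ for the root. For $k=1,\ldots,n$, compute in this order
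\begin{equation}\label{par}
\begin{aligned}
q_k^0&=\min\{q\in\mathbb N:\ m_k(t_0)<K^{q+1}\lambda_k\},\\
Q_k&=q_k^0+3E+3,\qquad B_k=\kappa K^{Q_k+2}\lambda_k,\\
\tau_k&=\lambda_{k-1}/(\kappa^2B_k)\quad\text{if }k\ge2,\\
v_k&=3(\mu+1)(2Q_k+1)B_k/\tau_k,\\
\Phi_k&=2p\,\varphi(p+B_k),\\
A_{k+1}&=p(\Phi_k+v_k),\qquad\lambda_{k+1}=\kappa A_{k+1}.
\end{aligned}
\end{equation}
Finally set $B_{n+1}=A_{n+1}$ and $h=\tau_{n+1}=\lambda_n/(\kappa^2B_{n+1})$. Induction on $k$ gives
\begin{equation}\label{mono}
\begin{gathered}
B_{k+1}\ge A_{k+1}\ge v_k\ge B_k/\tau_k\ge B_k,\\
h\le\tau_{k+1}\le B_k/v_k\le\tau_k\le1.
\end{gathered}
\end{equation}

\emph{Step 2 (signed counters):} Level $k$ stores an integer $a_k$, an intended direction $\omega_k\in\{\pm1\}$ and its command $c_k$. At $t_0$, set $a_k=q_k^0$ and $\omega_k=c_k=1$. Let $c_0\equiv1$.

At the sampling instants $t_0+h,t_0+2h,\ldots$, the levels are visited in the order $k=1,\ldots,n$. With $q=|a_k|$, level $k$ has an \emph{event} in either of the cases
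\begin{equation}\label{event}
\begin{aligned}
&m_k\ge K^{q+1}\lambda_k&&(\text{put }\chi=1),\\
&q\ge1\ \text{ and }\ m_k\le K^{q-1}\lambda_k&&(\text{put }\chi=-1).
\end{aligned}
\end{equation}
At an event, let $d=\chi\sgn a_k$ if $a_k\ne0$, and $d=\omega_k$ if $a_k=0$. Then perform in succession
\begin{equation}\label{upd}
\begin{aligned}
a_k&\leftarrow a_k+d,\\
\omega_k&\leftarrow\sgn\big((E+\tfrac32)c_{k-1}-a_k\big),\\
c_k&\leftarrow c_k\,d\,\omega_k.
\end{aligned}
\end{equation}
Thus $|a_k|$ changes by $\chi$, and the command is kept exactly when the last move of the counter is the move now wanted. We call $(E+\frac32)c_{k-1}$ the \emph{target}. The variables are right-continuous and constant between events. The input is
\begin{equation}\label{input}
u=A_{n+1}c_n.
\end{equation}

\emph{Step 3 (alarm):} The measurements are also monitored continuously. The stage ends at the first time $t_e$ at which
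\begin{enumerate}[(a)]
\item $m_k\ge B_k/\kappa$ for some $k\le n$, or
\item $t\ge t_0+\tau_1$ and \eqref{goal} fails.
\end{enumerate}
The next stage begins at $t_e$. If there is no alarm, $t_e=\infty$. Stage number $l=1,2,\ldots$ uses
\begin{equation}\label{adapt}
p=\mu=2^l,\qquad\tau_1=2^{-l}T/N,\qquad\epsilon=2\bar\epsilon/N,
\end{equation}
and the first stage begins at time $0$.

Each stage is well defined, whether or not its guess is valid. The $m_k$ are right-continuous and $m_k(t_0)<B_k/\kappa$. Hence $t_e>t_0$, and if $t_e$ is finite then (a) or (b) holds at $t_e$. On $[t_0,t_e)$ the input is bounded and $|z_k|\le P(B_k/\kappa+P)$. So the state and its derivative are bounded on each stage, and no finite escape can occur within it.

\begin{table}[t]
\centering
\caption{The controller of one agent}\label{tab}
\begin{tabular}{ll}
\hline
Measured error & $\check y_i-\check y_{\pi(i)}$ (follower), $\check y_1$ (root)\\
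At the start of a stage & guess \eqref{adapt}, parameters \eqref{par}\\
At sampling instants & test \eqref{event}, update \eqref{upd}\\
Control input & $u=A_{n+1}c_n$\\
Adaptation & next stage at alarm (a) or (b)\\
\hline
\end{tabular}
\end{table}

\subsection{Stability Analysis}
Table~\ref{tab} collects the design. The main work is to analyze a single stage.

\begin{theorem}\label{th1}
Let Assumptions~\ref{as1}--\ref{as3} hold. A stage with a valid guess $(p,\mu)$ and any deadline $\tau_1\in(0,1]$ raises no alarm, whatever the state at its beginning.
\end{theorem}

Fix such a stage and put $S=[t_0,t_e)$. For every $\ell\ge\lambda_k$,
\begin{equation}\label{sens}
m_k\le\ell\ \Rightarrow\ |z_k|\le\frac{\kappa\ell}2,\qquad
m_k\ge\ell\ \Rightarrow\ |z_k|\ge\frac{2\ell}\kappa.
\end{equation}
For $k=1$ this follows from $|z_1|/p\le m_1\le p|z_1|$. For $k\ge2$ it follows from $|z_k|/p-p\le m_k\le p|z_k|+p$ and $\lambda_k\ge2p$.

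No alarm occurs on $S$, so $|z_k|\le B_k$ there for all $k\le n+1$. By Assumption~\ref{as1} and \eqref{mono}, $|F_k|\le\Phi_k$ and $|\dot z_k|\le\Phi_k+pB_{k+1}\le\kappa B_{k+1}$. Therefore, for $t,t'\in S$ and $k\le n$,
\begin{equation}\label{move}
|t-t'|\le\tau_{k+1}\ \Rightarrow\ |z_k(t)-z_k(t')|\le\lambda_k/\kappa.
\end{equation}

When a level $k$ is fixed, we drop its subscript from $z,m,\lambda,Q,B,v$ and write $\ell_q=K^q\lambda$. Let $t_1<t_2<\cdots$ be its events in $S$. \emph{Segment} $j\ge0$ is the interval $[t_j,t_{j+1}]$. If $S$ contains no event after $t_j$, segment $j$ is $[t_j,t_e)$ and is called \emph{unfinished}. Let $a^j,\omega^j,c^j$ be the values after the update at $t_j$, or the initial values if $j=0$. Put $q^j=|a^j|$ and $d^j=a^{j+1}-a^j$. By \eqref{upd},
\begin{equation}\label{crec}
c^{j}=c^{j-1}d^{j-1}\omega^{j}\qquad(j\ge1).
\end{equation}

The first lemma shows that the attacker cannot fake an event.

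\begin{lemma}\label{lemq}
\emph{(a)} On segment $j$ one has $|z|\le\kappa\ell_{q^j+1}$. If $q^j\ge1$, then also $|z|\ge\ell_{q^j-1}/\kappa$, so $z$ has constant sign there.

\emph{(b)} For $j\ge1$, one has $\ell_{q^j}/\kappa\le|z(t_j)|\le\kappa\ell_{q^j}$.
\end{lemma}

\begin{IEEEproof}
By \eqref{sens} and \eqref{move}, if $t,t'\in S$, $|t-t'|\le h$ and $q\in\mathbb N$, then
\begin{equation}\label{sens2}
\begin{aligned}
m(t)\le\ell_q&\ \Rightarrow\ |z(t')|\le\kappa\ell_q,\\
m(t)\ge\ell_q&\ \Rightarrow\ |z(t')|\ge\ell_q/\kappa.
\end{aligned}
\end{equation}
We claim that at $t_0$, and after the update at every sampling instant, the index $q=|a_k|$ satisfies
\begin{equation}\label{inv}
m<\ell_{q+1},\qquad\text{and}\qquad m>\ell_{q-1}\ \text{ if }q\ge1.
\end{equation}
This holds at $t_0$ by \eqref{par}, and at an instant without an event by \eqref{event}. Consider an event with new index $q$, and assume \eqref{inv} at the preceding instant. Then $\ell_q$ lies between the values of $m$ at these two instants. So \eqref{sens2} gives $\ell_q/\kappa\le|z|\le\kappa\ell_q$ at the event. By \eqref{sens}, $m\ge\ell_{q+1}$ would imply $|z|\ge4\kappa\ell_q$. For $q\ge1$, $m\le\ell_{q-1}$ would imply $|z|\le\ell_q/(4\kappa)$. Both are impossible. This proves \eqref{inv} and (b).

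Every point of segment $j$ is within $h$ of an instant at which \eqref{inv} holds with $q=q^j$. Hence (a) follows from \eqref{sens2}.
\end{IEEEproof}

For $2\le k\le n+1$, the service that level $k$ provides to level $k-1$ is the following property.

\smallskip\noindent
$(\mathrm H_k)$: \emph{For every reversal-free interval $I\subset S$ there is $\sigma\in\{\pm1\}$ such that $\sigma c_{k-1}(t)z_k(t)\ge A_k$ whenever $[t-\tau_k,t]\subset I$ and $c_{k-1}$ is constant on $[t-\tau_k,t]$.}
\smallskip

\begin{lemma}\label{lemo}
Let $1\le k\le n$, and assume $(\mathrm H_{k+1})$.

\emph{(a)} Every segment of level $k$, finished or not, has length at most $\theta=\tau_k/(2Q+1)$.

\emph{(b)} For every reversal-free interval $I\subset S$ there is $\nu\in\{\pm1\}$ with the following property. If the finished segment $j\ge1$ lies in $I$ and $a^{j+1}\ne0$, then $\sgn z(t_{j+1})=\nu\sgn a^{j+1}$.

\emph{(c)} If $j\ge2$ and $[t_{j-1},t_{j+1}]$ is reversal-free, then $d^j=\omega^j$.
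\end{lemma}

\begin{IEEEproof}
Let $I\subset S$ be a reversal-free interval and take $\sigma$ from $(\mathrm H_{k+1})$. Put $D^j=\sigma c^j\sgn b_k$, with the sign of $b_k$ taken on $I$. If $[t',t'']\subset I$ lies in segment $j$, then \eqref{err} gives
\begin{equation}\label{drift}
D^j\dot z\ge A_{k+1}/p-\Phi_k=v\quad\text{on }(t'+\tau_{k+1},t'').
\end{equation}
Since $|z|\le B$, this and \eqref{mono} imply $t''-t'\le\tau_{k+1}+2B/v\le3B/v$.

By \eqref{par}, $\theta=3(\mu+1)B/v$, and $\theta<1$. A segment longer than $\theta$ would contain a closed interval with length in $(\theta,1]$. The reversals cut that interval into at most $\mu+1$ pieces, and one piece is longer than $3B/v$. This contradiction proves (a).

Now let the finished segment $j\ge1$ lie in $I$. By \eqref{move} and \eqref{drift},
\[
D^j\big(z(t_{j+1})-z(t_j)\big)\ge-\lambda/\kappa.
\]
By Lemma~\ref{lemq}(b), $|z(t_j)|$ and $|z(t_{j+1})|$ differ by at least $\kappa\lambda$, and the larger one belongs to the larger of $q^j,q^{j+1}$. Consequently
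\[
D^j=\sgn\big(z(t_{j+1})-z(t_j)\big).
\]
Put $\nu^j=D^jd^j$. If $a^j\ne0$, then $z$ has constant sign on the segment, and
\[
D^j=(q^{j+1}-q^j)\sgn z,\qquad d^j=(q^{j+1}-q^j)\sgn a^j.
\]
If $a^j=0$, then $|z(t_{j+1})|>|z(t_j)|$, so $D^j=\sgn z(t_{j+1})$, while $d^j=a^{j+1}$. In both cases
\begin{equation}\label{orient}
\nu^j=\sgn\big(a^lz(t_l)\big)\ \text{ for each }l\in\{j,j+1\}\text{ with }a^l\ne0.
\end{equation}

Suppose that $j\ge2$ and that segment $j-1$ also lies in $I$. By \eqref{crec}, $D^j=\nu^{j-1}\omega^j$, that is,
\begin{equation}\label{link}
\nu^jd^j=\nu^{j-1}\omega^j.
\end{equation}
If $a^j\ne0$, then $\nu^j=\nu^{j-1}$ by \eqref{orient}. If $a^j=0$, then $d^j=\omega^j$ by the update rule. By \eqref{link}, either equality implies the other, so both always hold. This proves (c). It also shows that $\nu^j$ is the same for all finished segments $j\ge1$ in $I$, and (b) follows from \eqref{orient}.
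\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th1}]
Property $(\mathrm H_{n+1})$ holds by \eqref{input}. We treat $k=n,n-1,\ldots,1$ in turn, assuming $(\mathrm H_{k+1})$.

\emph{1) The counter is bounded.} Call a finished segment $j$ \emph{regular} if it satisfies the hypothesis of Lemma~\ref{lemo}(c). Over a regular segment the counter moves one unit toward the target read at $t_j$.

Among $2Q$ or fewer consecutive finished segments, at most $E=3\mu+2$ are irregular. Indeed, together with the preceding segment they span a time of at most $(2Q+1)\theta=\tau_k\le1$. This span contains at most $\mu$ reversals, and each lies in at most three intervals $[t_{j-1},t_{j+1}]$. The indices $j=0,1$ account for two more.

Let $\mathcal J=[-E-2,E+2]$ if $k\ge2$, and $\mathcal J=[E+1,E+2]$ if $k=1$. This interval contains both integer neighbors of every possible target. Let $\Psi^j$ be the distance from $a^j$ to $\mathcal J$. Then $\Psi^0\le q^0+E+1$. A regular segment gives $\Psi^{j+1}=\max\{\Psi^j-1,0\}$, and any segment gives $\Psi^{j+1}\le\Psi^j+1$. Whenever the indices exist, it follows that
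\[
\begin{aligned}
\Psi^j&\le\Psi^0+E\qquad(j\le2Q),\\
\Psi^{j+2Q}&\le\max\{E,\ \Psi^j-2Q+2E\}.
\end{aligned}
\]
For the second bound, if $\Psi$ vanishes within the block, it rises by at most $E$ afterwards. Otherwise every regular segment of the block lowers it by one. Since $2Q\ge\Psi^0+2E$, induction on $j$ yields
\begin{equation}\label{walk}
\Psi^j\le\Psi^0+E\ \text{ for all }j,\qquad\Psi^j\le E\ \text{ for }j\ge2Q.
\end{equation}
Hence $q^j\le E+2+\Psi^0+E\le Q$, and Lemma~\ref{lemq}(a) gives
\begin{equation}\label{zb}
|z_k|\le\kappa K^{Q_k+1}\lambda_k\quad\text{on }S.
\end{equation}

\emph{2) Property $(\mathrm H_k)$ holds if $k\ge2$.} Let $I\subset S$ be reversal-free and take $\nu$ from Lemma~\ref{lemo}(b). Suppose that $c_{k-1}\equiv c$ on $[t-\tau_k,t]\subset I$. Let $t_{j_1},\ldots,t_{j_2}$ be the events in $(t-\tau_k,t]$. By Lemma~\ref{lemo}(a) there are at least $2Q+1$ of them.

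Segments $j_1+1,\ldots,j_2-1$ are regular and have the same target $(E+\frac32)c$. Their number is at least $2Q-1\ge Q+E+1$, and $|a^{j_1+1}|\le Q$. So the counter reaches a neighbor of the target and then alternates between its two neighbors. Thus $ca^{j_2}\in\{E+1,E+2\}$, and Lemma~\ref{lemo}(b) gives $\sgn z(t_{j_2})=\nu c$. The time $t$ lies in segment $j_2$. By Lemma~\ref{lemq}(a), $\nu cz(t)\ge\lambda_k/\kappa=A_k$. This is $(\mathrm H_k)$ with $\sigma=\nu$, and the induction continues.

\emph{3) No alarm occurs.} Suppose that $t_e<\infty$. By continuity, \eqref{zb} holds at $t_e$ for every $k$. Then \eqref{sens} gives $m_k(t_e)<K^{Q_k+2}\lambda_k=B_k/\kappa$, which excludes alarm (a).

If $t_e\ge t_0+\tau_1$, Lemma~\ref{lemo}(a) shows that event number $2Q_1$ of level~1 occurs before $t_0+\tau_1$. From that event on, $1\le a_1\le2E+2$ by \eqref{walk}. Lemma~\ref{lemq}(a) and continuity give
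\[
\lambda_1/\kappa\le|z_1(t_e)|\le\kappa K^{2E+3}\lambda_1.
\]
For a follower, \eqref{sens} yields $m_1(t_e)<K^{2E+4}\lambda_1=\epsilon$. For the root, $m_1(t_e)\ge\lambda_1/(p\kappa)=8\delta$. So alarm (b) is excluded too, a contradiction.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{th2}
Consider the MAS \eqref{plant} under the attacks \eqref{att1}--\eqref{att3}, on a graph with a designated spanning tree rooted at agent~1. Let Assumptions~\ref{as1}--\ref{as3} hold, and choose any $\bar\epsilon>0$, $\delta>0$ and $T\in(0,1]$. Under the controllers of Table~\ref{tab}, every maximal closed-loop solution exists on $[0,\infty)$ and has the following properties.
\begin{enumerate}[(i)]
\item Each agent uses finitely many stages, and all states, inputs and controller variables are bounded. The switching instants of each $u_i$ are separated by a positive minimum time.
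\item There is a finite union $\mathcal E$ of intervals, of total length at most $T$, such that for all $t\notin\mathcal E$ and all $i,j$,
\[
|y_i(t)-y_j(t)|\le2\bar\epsilon/\underline\varrho_o,\qquad|y_1(t)|\ge\delta/\bar\varrho_o.
\]
In particular, these bounds hold for all $t$ after a finite time $T_s$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We use induction along the tree; no agent is influenced by its descendants. Suppose that $r_i$ is bounded and Lipschitz on $[0,\infty)$, which is true for the root. Then the guess $(2^l,2^l)$ is valid for all large $l$. By Theorem~\ref{th1}, agent $i$ uses finitely many stages.

As observed after \eqref{adapt}, the state, its derivative and the input are bounded on each stage. So the last stage lasts forever, even if its guess is not valid, and these signals are bounded on $[0,\infty)$. The counters are bounded too: $|a_k|$ can increase to $q$ only if $K^q\lambda_k\le m_k<B_k/\kappa$. The input switches only at the finitely many stage changes and on the sampling grids. This proves (i) for agent $i$. It also shows that $y_i$ is bounded and Lipschitz, which is the hypothesis for the children of $i$.

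Let $\mathcal E$ be the union of the intervals $[t_0,t_0+\tau_1)$ over all stages of all agents. By \eqref{adapt}, their total length is at most $N\sum_{l\ge1}2^{-l}T/N=T$. At a time $t\notin\mathcal E$, every agent is past the deadline of its current stage, so \eqref{goal} holds. Thus $|\check y_1|>\delta$, and $|\check y_i-\check y_{\pi(i)}|<2\bar\epsilon/N$ for $i\ne1$. Any two agents are joined by at most $N-1$ tree edges, so $|\check y_i-\check y_j|\le2\bar\epsilon$. Division by $|\varrho_o(t)|$ gives (ii).
\end{IEEEproof}

If the output weight is Lipschitz, neither a root nor an exchange of outputs is needed.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as1}--\ref{as3} hold, let $\varrho_o$ be Lipschitz, and let $\mathcal G$ be strongly connected. Let every agent run \eqref{ref} and the follower controller with $\check e_i=\check y_i-s_i$ and $\epsilon=\bar\epsilon$. Then solutions exist on $[0,\infty)$ and Theorem~\ref{th2}(i) holds. Moreover,
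\[
|y_i-s_*/\varrho_o|\le\bar\epsilon/\underline\varrho_o,\qquad|y_i-y_j|\le2\bar\epsilon/\underline\varrho_o
\]
for all $t\ge T_0$ outside finitely many intervals of total length at most $T$.
\end{corollary}

\begin{IEEEproof}
Here $r_i=s_i/\varrho_o$. By Lemma~\ref{lemref}, $s_i$ is continuously differentiable and eventually constant, so $r_i$ is bounded and Lipschitz. The preceding proof applies to each agent separately and gives $|\check y_i-s_i|<\bar\epsilon$ outside $\mathcal E$.
\end{IEEEproof}

\begin{remark}
By Remark~\ref{remcomp}, Corollary~\ref{cor} yields both conclusions of \cite[Theorem~2]{YWY} in the setting of that theorem, with the same communication and the same consensus value. Our estimates hold along each trajectory, so the attacker may choose the weights with full knowledge of the states and the controller. Note that $T$ bounds the total duration of the violations. It does not bound the time $T_s$ of the last one.
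\end{remark}

\begin{remark}
The input can be made smooth. Append $\bar n\ge1$ integrators to each agent inside its controller, regarding $u_i$ as state number $n_i+1$ with coefficient $g_{i,n_i}\varrho_{ai}$. The extended agent satisfies Assumptions~\ref{as1}--\ref{as3}. Theorem~\ref{th2} then gives the same guarantees with $u_i$ of class $C^{\bar n-1}$ and with bounded derivatives up to order $\bar n$.
\end{remark}

\begin{remark}
Agreement away from the origin is impossible if the output weights may differ freely between agents. Replace the state $x$ of agent~2 by $-x$, its drifts $f_{2,k}(t,x)$ by $-f_{2,k}(t,-x)$, and all its sensor and actuator weights by their negatives. No measurement changes, but $y_2$ changes sign. A controller that works in both cases makes both $|y_1-y_2|$ and $|y_1+y_2|$ eventually at most $2\bar\epsilon/\underline\varrho_o$. The same bound then holds for $|y_1|$.
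\end{remark}

\subsection{A Further Discussion of the Assumptions}
The parameters \eqref{par} grow exponentially with the guess $\mu$ of the reversal rate. We show that such growth is unavoidable, even when the sensor distortion is small. Fix $0<\eta\le\frac12$ and consider the single agent
\begin{equation}\label{test}
\begin{gathered}
\dot x_1=\varrho_s(t)x_2+o(t),\qquad\dot x_2=f(t,x_2)+\varrho_a(t)u,\\
\check y=x_1,\qquad\check x_2=\varrho_s(t)x_2,\qquad x(0)=(0,1).
\end{gathered}
\end{equation}
Here $o,\varrho_s,\varrho_a$ are right-continuous, $|o|\le1$, $|1/\varrho_s-1|\le\eta$ and $\varrho_a\in\{\pm1\}$. This is \eqref{plant} with the unknown coefficient $g_1$ equal to $\varrho_s$.

For a nondecreasing $M:[0,\infty)\to\mathbb N^+$, let $\mathcal C_M$ be the class in which $f=0$ and $\varrho_a$ has at most $M(t)$ discontinuities in $[t,t+1]$ for every $t$. Let $\mathcal C'$ be the class in which $o=0$, $\varrho_a=1$, and $f$ is bounded on $[0,\infty)\times[-R,R]$ for every $R$. Each member of $\mathcal C'$ has a growth envelope, but the controller does not know it.

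\begin{definition}
A \emph{deterministic controller} assigns to each right-continuous measured signal $(\check y,\check x_2)$ a measurable, locally bounded input on an interval $[0,t^*)$, where $t^*<\infty$ only if the input is unbounded. Measured signals that agree on $[0,t)$ produce the same response on $[0,t)$. The controller is \emph{safe} on a class if, for each member, every closed-loop solution has bounded state and input and can be continued to $[0,\infty)$. Its \emph{peaks} $X$ and $U$ are the suprema of $\|x(t)\|_\infty$ and $|u(t)|$ over all members, solutions and times.
\end{definition}

\begin{theorem}\label{th3}
For the agent \eqref{test} and deterministic controllers, the following hold.
\begin{enumerate}[(i)]
\item Let $M$ be constant. Every controller that is safe on $\mathcal C_M$ has
\[
X\ge(1+\eta)^M,\qquad U\ge\eta(1+\eta)^{M-1}.
\]
Some safe controller, designed with knowledge of $M$, has $X,U\le C^M$, where $C$ is an absolute constant.
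\item A safe controller on $\mathcal C_M$ exists if and only if the function $M$ is bounded.
\item No controller is safe on $\mathcal C'$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. By (ii), the constant $M$ in Assumption~\ref{as3} cannot be replaced by a function tending to infinity, however slowly. By (iii), the envelope in Assumption~\ref{as1} must be known. This differs from the case of exact measurements, where funnel control needs no such envelope \cite{BIR}.

\section{Illustrative Example}\label{sec4}
Take the four second-order agents of \cite[Section~IV]{YWY} on a strongly connected graph, and replace the attack weights by
\[
\begin{gathered}
\varrho_o=(-1)^{\lfloor t\rfloor},\qquad\varrho_{ai}=(-1)^{\lfloor it\rfloor},\\
\varrho_{i,2}=(-1)^{\lfloor it^2\rfloor}(2+\sin t^2),\qquad i=1,\ldots,4.
\end{gathered}
\]
The inner weights change sign and oscillate at unbounded rates. Assumptions~\ref{as1}--\ref{as3} hold with $\varphi_i(R)=1+R^2$, $P=4$ and $M=5$, so Theorem~\ref{th2} applies.

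These attacks lie outside the hypotheses of \cite{YWY}, and the conclusion of that paper does fail for them. Its controller contains a gain with
\[
\dot L_i=\gamma_i\max\{(\check y_i-s_i)^2-\varsigma_i\epsilon_i^2,0\},
\]
where $\gamma_i,\epsilon_i>0$ and $0<\varsigma_i<1$. Let $|s_*|>\epsilon_i$, and suppose that the states are bounded on $[0,\infty)$. Then $y_i$ has a Lipschitz constant $\Lambda>0$. On one side of each integer $l>T_0+1$ we have $\varrho_o(t)y_i(l)s_*\le0$. On that side,
\[
|\check y_i(t)-s_*|\ge|s_*|-\Lambda|t-l|\ge\epsilon_i
\]
for $0<|t-l|<\Delta=\min\{\frac12,(|s_*|-\epsilon_i)/\Lambda\}$. So $L_i$ increases by at least $\gamma_i(1-\varsigma_i)\epsilon_i^2\Delta$ near each such integer, and $L_i\to\infty$. Thus the closed-loop signals cannot all be bounded.

\section{Conclusion}\label{sec5}
Practical consensus with bounded signals needs no bound on how fast the sensor weights vary or change sign, as long as their magnitudes stay between positive constants, the output weight is common, a drift envelope is known, and the control directions reverse at a bounded rate. The last two conditions cannot be dropped for deterministic controllers. The result is one of solvability: the gains in \eqref{par} are very large, the sampling is very fast, and we report no simulations. Theorem~\ref{th3} shows that exponential growth in the reversal rate is inherent, but the best base of that exponential remains open.

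\appendices
\section{Proof of Theorem~\ref{th3}}
In \eqref{test} we have $\dot{\check y}=\check x_2+o$. We prescribe the measured signals, read off the response of the controller, and then choose a plant that produces these measurements. Beyond the interval constructed so far, the plant is continued by $o=0$, $f=0$, $\varrho_s=1$ and no further jump of $\varrho_a$, unless stated otherwise.

\emph{One push.} Let the controller be safe on $\mathcal C_M$. Suppose that a member and a solution have been constructed on $[0,t')$, with $x_2(t')=\xi\ne0$. Suppose also that a jump of $\varrho_a$ at $t'$ would respect the bound $M$. For $t\ge t'$, present the signals
\[
\check x_2=\xi,\qquad\check y=x_1(t')+\xi(t-t').
\]
The response $u$ is bounded on $[0,t')$, so it is defined on some $[0,t^*)$ with $t^*>t'$. Put $W(t)=\int_{t'}^tu$. For either constant value of $\varrho_a$, and as long as $|W|\le\eta|\xi|$, the choices
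\[
x_2=\xi+\varrho_aW,\qquad\varrho_s=\xi/x_2,\qquad o=0
\]
are admissible and reproduce the presented signals.

If $|W|<\eta|\xi|$ on all of $[t',t^*)$, we obtain an unbounded solution: $u$ is unbounded if $t^*<\infty$, and $x_1$ is unbounded if $t^*=\infty$. This contradicts safety. So there is a first $t''>t'$ with $|W(t'')|=\eta|\xi|$. Choose $\varrho_a=\sgn(\xi W(t''))$ on $[t',t'')$. Then $x_2(t'')=(1+\eta)\xi$. Thus one push costs at most one jump, at its starting time, and multiplies $x_2$ by $1+\eta$.

\emph{Part (i).} Apply consecutive pushes on intervals $[t_j,t_{j+1})$, starting from $t_0=0$. Then $x_2(t_j)=(1+\eta)^j$. The first $M$ pushes are admissible, so $X\ge(1+\eta)^M$.

Suppose that $U<\eta(1+\eta)^{M-1}$. Every admissible push satisfies $U(t_{j+1}-t_j)\ge\eta(1+\eta)^j$, so $t_{j+1}-t_j>1$ for $j\ge M-1$. A closed unit interval therefore contains at most $M$ of the starting times. By induction, the pushes can be continued forever. Then $t_j\to\infty$ and $x_2$ is unbounded, which contradicts safety.

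For the upper bound, use one stage of the follower controller, without the alarm, with $r=0$, $\varphi\equiv1$, $p=4$, $\mu=M$ and $\epsilon=\tau_1=1$. Since we may take $\Theta=1$ and $P=2$, this guess is valid. By Theorem~\ref{th1} and \eqref{sens}, $|x_k|\le B_k$ and $|u|=A_3$ for all time. Here $\kappa=16$, $K=512$, $q_1^0=q_2^0=0$ and $Q_1=Q_2=9M+9$. By \eqref{par}, each of $1/\lambda_1$, $B_1$, $v_1$, $A_2$, $B_2$, $1/\tau_2$, $v_2$ and $A_3$ is in turn at most $C^M$ for an absolute constant $C$.

\emph{Part (ii).} If $M$ is bounded, apply (i) to its supremum. Let $M$ be unbounded, and suppose that a controller is safe. For $l=1,2,\ldots$, extend the current solution as follows.

First continue with $o=1$, $\varrho_s=1$ and no new jump. By safety, the solution extends to $[0,\infty)$ with $x_1$ bounded. Since $\dot x_1=x_2+1$, we have $x_2\le-\frac12$ at arbitrarily late times. Choose such a time $t'$, more than one unit after the end of the previous construction, with $M(t'-1)\ge l$. From $t'$, apply $l$ consecutive pushes.

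A closed unit interval containing a new jump starts no earlier than $t'-1$ and contains no old jump. So these pushes are admissible. They end with $|x_2|\ge\frac12(1+\eta)^l$. Letting $l\to\infty$ gives one member of $\mathcal C_M$ with an unbounded solution, a contradiction.

\emph{Part (iii).} Fix any controller. Put $\xi_j=(1+\eta)^j$ and $t_0=0$. Suppose that the construction has reached $t_j$, with $x_2(t_j)=\xi_j$ and a bounded input so far. From $t_j$, present $\check x_2=\xi_j$ and $\check y=x_1(t_j)+\xi_j(t-t_j)$. The response is defined and bounded on $[t_j,t_j+\Delta_j]$ for some $\Delta_j>0$. Let $t_{j+1}=t_j+\Delta_j$.

On $[t_j,t_{j+1})$, let $x_2$ increase affinely from $\xi_j$ to $\xi_{j+1}$, and put
\[
\varrho_s=\frac{\xi_j}{x_2},\qquad
f(t,x)=\Big(\frac{\eta\xi_j}{\Delta_j}-u(t)\Big)\beta\Big(\frac{x}{\xi_j}\Big).
\]
Here $\beta:\mathbb R\to[0,1]$ is continuous, vanishes on $(-\infty,\frac12]$ and equals one on $[1,\infty)$. This gives a closed-loop solution with the presented measurements. For $|x|\le R$, only the finitely many $j$ with $\xi_j<2R$ contribute to $f$, so the plant belongs to $\mathcal C'$. Since $x_2(t_j)\to\infty$, the controller is not safe.\hfill$\blacksquare$

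\end{document}
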